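# A Sharp Step-Size Threshold for the Equivalence of Metropolis and Langevin Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gelfand and Mitter showed that single-coordinate Metropolis and heat-bath chains with small Gaussian steps converge weakly to Langevin diffusions, and left open what this implies at large times. We consider energies on $\mathbb R^d$ or a flat torus with bounded Lipschitz gradient and integrable Gibbs weight, a regular initial density, and any nonincreasing temperature schedule. If the step variance $\sigma^2$ is at most $\epsilon T^3$ at temperature $T$, then the laws of the chain and the diffusion stay within $C\sqrt{\epsilon K}$ in total variation for all time. The constant $K$ is explicit and involves no cooling rate, barrier height, or spectral gap. It is $O(d)$ when the derivative bounds and the initial data per coordinate are bounded. If $\epsilon$ decreases to zero and the steps vary slowly, then the chain on $\mathbb R^d$ finds the global minima from every start if and only if the diffusion does. For the Metropolis method, both exponents in the scale $\sigma^2\asymp T^3/d$ are sharp. Above this scale, there are energies on a torus for which the diffusion reaches low energy in logarithmic time, while the fixed-step chain fails for time $\exp(c\sigma^2d)$ under every schedule.

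**Key Words.** Annealing algorithms, Langevin diffusions, uniform-in-time approximation, entropy production, global optimization.

## 1. Introduction

A function of $d$ real variables can be annealed in two ways. The annealing algorithm proposes random moves and accepts them by the Metropolis or heat-bath rule. The Langevin algorithm descends the gradient in the presence of white noise. The first needs only function values and can be run exactly, while the second has the more complete theory (Refs. 2–4).

Gelfand and Mitter (Ref. 1) proved that the first converges weakly to the second as the step size vanishes, with the Metropolis chain moving twice as fast as the heat-bath chain. Their aim was to deduce the behavior of the chain from that of the diffusion. As they pointed out, weak convergence is not enough for this. It concerns bounded time intervals, whereas annealing is decided by barrier crossings that take exponentially long.

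Earlier work reaches large times in two main ways. The first is to shrink the steps as time passes. The convergence theorem of Ref. 5 uses variances of order $1/(k\log\log k)$, so that $k$ iterations cover only $O(\log k)$ units of Langevin time. For the Euler scheme, Ref. 6 requires the step to be small compared with the reciprocal of the elapsed time. The second way is to combine a finite-time error estimate with ergodicity or contraction; see Refs. 7–8 for Metropolized schemes and Ref. 9 for a general framework. The constants then depend on the mixing rate, which for a multimodal energy degenerates exponentially at low temperature. Neither way compares the two algorithms when the steps remain large and the system never equilibrates.

In this paper, we make that comparison with no mixing assumption. Under the smoothness condition of Ref. 1 and an integrability condition, the error over an infinite time interval is controlled by the free energy which the diffusion dissipates. This quantity is bounded in terms of the initial data for every nonincreasing schedule. As a consequence, convergence to the global minima transfers in both directions when $\sigma^2/T^3$ decreases regularly to zero. We also show that the resulting step size is optimal for the Metropolis method, and that larger steps can change the outcome of the optimization.

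The proof writes the one-step error as a sum over increments of a test function. A martingale argument then shows that the squares of the errors add up, rather than the errors themselves. Several ingredients are classical. Bounding integrated dissipation by initial entropy is basic in hydrodynamic limits (Ref. 10), and our version for decreasing temperature is a variant of Lemma 5 of Ref. 4. We also use the Bakry–Émery identity (Ref. 11) and an integration by parts going back to McKean (Ref. 12). That small changes of reversible rates can have large effects in total variation is known for walks on graphs (Ref. 13).

Section 2 states and discusses the results. Section 3 proves the approximation theorems, Section 4 the transfer of convergence, and Section 5 the lower bound.

## 2. Main Results and Discussion

The state space $\Sigma$ is $\mathbb R^d$ or a flat torus $\mathbb R^d/\Lambda$. The Boltzmann constant is absorbed into the temperature. The acceptance function is

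$$s(u)=\min(1,e^{-u})\quad\text{(Metropolis)},\qquad s(u)=1/(1+e^{u})\quad\text{(heat-bath)}.$$

We put $a=s(0)$, so that $a=1$ or $a=1/2$.

Let $T_k>0$ and $\sigma_k>0$ be given. At step $k$, the chain picks a coordinate $i$ uniformly at random and forms the candidate $\tilde X_k=X_k+\sigma_kZe_i$, where $Z$ is standard normal. It moves there with probability $s((U(\tilde X_k)-U(X_k))/T_k)$, and otherwise stays at $X_k$. Define

$$t_0=0,\qquad t_{k+1}-t_k=a\sigma_k^2/(2dT_k).\tag{1}$$

The factor $1/d$, which is absent from the time scale printed in Ref. 1, accounts for the random choice of coordinate. The Langevin algorithm with the same schedule is

$$dY(t)=-\nabla U(Y(t))\,dt+\sqrt{2T(t)}\,dw(t),\qquad T(t)=T_k\ \text{ on }[t_k,t_{k+1}).\tag{2}$$

Let $\nu_k$ be the law of $X_k$, and let $\rho_t$ be the law, or density, of $Y(t)$. We write $\rho(\psi)=\int\psi\,d\rho$ and $\|\nu-\rho\|=\sup_A|\nu(A)-\rho(A)|$. Let $\pi_T$ be the probability density proportional to $e^{-U/T}$, and put

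$$H(\rho|\pi)=\rho(\log(\rho/\pi)),\qquad I(\rho|\pi)=\rho(|\nabla\log(\rho/\pi)|^2),\qquad J(\rho)=\rho(|\nabla\log\rho|^2).$$

Unless stated otherwise, $c$ and $C$ denote positive absolute constants. We use two conditions.

**(A)** $U$ is continuously differentiable, $\inf U=0$, $|\partial_iU|\le G$ for all $i$, and $\nabla U$ is Lipschitz with constant $L$.

**(B)** $X_0$ and $Y(0)$ have the same density $\rho_0$, which has a finite first moment and satisfies $J(\rho_0)<\infty$.

We begin with sampling at a fixed temperature.

**Theorem 2.1.** Assume (A) and (B). Let $T_k=T$ and $\sigma_k=\sigma$, where $\sigma G\le T$ and $e^{-U/T}$ is integrable. Then, for both methods,

$$\sup_{k\ge0}\|\nu_k-\rho_{t_k}\|^2\le C\sigma^2\Big[I(\rho_0|\pi_T)+\Big(\frac{G^2}{T^2}+\frac LT\Big)H(\rho_0|\pi_T)\Big].\tag{3}$$

In particular, $k$ Metropolis steps and $2k$ heat-bath steps give laws within $O(\sigma)$ of each other, uniformly in $k$. The factor of two found in Ref. 1 therefore holds on every time scale.

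The main result covers annealing.

**Theorem 2.2.** Assume (A) and (B). Let $\{T_k\}$ be nonincreasing, let $e^{-U/2T_0}$ be integrable, and let $\sigma_k^2\le\epsilon T_k^3$ for all $k$. Put

$$F=\rho_0(U)+2T_0H(\rho_0|\pi_{2T_0}),\qquad K=(G^2+LT_0)(F+dT_0)+T_0^3J(\rho_0).$$

Then, for both methods,

$$\sup_{k\ge0}\|\nu_k-\rho_{t_k}\|\le C\sqrt{\epsilon K}.\tag{4}$$

The schedule may be logarithmic, geometric, or a sudden quench. If it traps the diffusion in local minima, then it traps the chain in the same ones with nearly the same probabilities. If $G,L,T_0$ are bounded and $F,J(\rho_0)$ are $O(d)$, then $K=O(d)$, and $\sigma^2\ll T^3/d$ suffices. For the fixed-variance algorithm of Ref. 1, (4) applies for as long as $T_k^3\ge\sigma^2/\epsilon$, however many iterations that takes. Note that (4) compares the laws at each time, not the laws of whole paths.

We next turn to exact convergence. Say that the chain *settles in* a Borel set $A$ if $P\{X_k\in A\}\to1$ for every initial step and every initial state. Use the same term for the diffusion, with $Y(t_k)$ in place of $X_k$.

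**Theorem 2.3.** Let $\Sigma=\mathbb R^d$ and assume (A). Let $\{T_k\}$ be nonincreasing and let $e^{-U/2T_0}$ be integrable. Suppose that $\sigma_k^2/T_k^3$ decreases to zero and $\sigma_{k+1}/\sigma_k\to1$. Then, for both methods and every Borel set $A$, the chain settles in $A$ if and only if the diffusion does.

Taking $A=\{U<\eta\}$ for all $\eta>0$ gives the transfer of convergence sought in Ref. 1, together with its converse. As an illustration, define the critical height

$$c_*=\sup_{x,y}\inf_\gamma\Big[\max_tU(\gamma(t))-U(x)-U(y)\Big],$$

where $\gamma$ ranges over continuous paths from $x$ to $y$.

**Corollary 2.1.** Let $U\in C^\infty(\mathbb R^d)$ satisfy (A), and let $c_*<b<\infty$. Define

$$T_k=b/\log v_k,\qquad\sigma_k=T_k^2,\qquad v_{k+1}=v_k+a\sigma_k^2/d,$$

where $v_0>1$, and suppose that $e^{-U/2T_0}$ is integrable. Then $T_k\sim b/\log k$, and $U(X_k)\to0$ in probability from every initial state.

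Thus, the critical constant of the diffusion remains sufficient when time is counted in function evaluations.

It remains to discuss sharpness. For the Metropolis method, neither the power $T^3$ nor the rate $\sqrt\epsilon$ can be improved. Take $d=1$, an admissible $U$ with slope $-1$ on $[-1,2]$, a constant temperature $T$, $\rho_0=N(0,T)$, and $\sigma^2=\epsilon T^3$. Then $K$ stays bounded as $T\to0$. With $\gamma=\sigma/T$, the mean increment of the chain on a line of slope $-1$ is

$$\sigma E[Z(1-e^{-\gamma Z});Z>0]=\sigma\big[\gamma/2-\gamma^2/\sqrt{2\pi}+O(\gamma^3)\big].$$

Choose $k$ with $t_k$ nearest to $1$ and let $T\to0$. By the central limit theorem, $(X_k-1)/\sqrt T$ tends in law to $N(-\sqrt{2\epsilon/\pi},3)$, while $(Y(t_k)-1)/\sqrt T$ tends to $N(0,3)$.

The last theorem shows that the factor $d$ is also necessary. Beyond it, no choice of schedule need repair the chain.

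**Theorem 2.4.** Let $0<\sigma\le1$. Put $\kappa=\sigma^2$ for the Metropolis method and $\kappa=\sigma^4$ for the heat-bath method. Let $d$ be a multiple of $4$ with $\kappa d\ge C$. There are a flat $d$-dimensional torus, an energy $U$, and an initial density satisfying (A) and (B), with $G,L\le C$ and with $K\le Cd$ for $T_0=1$, such that the following hold.

(a) With probability at least $1-Ce^{-c\kappa d}$, the diffusion at temperature $1$ reaches $\{U\le5d\}$ by time $C\log(2/\kappa)$.

(b) Let $\sigma_k=\sigma$, and let the temperatures be arbitrary, possibly nonmonotone and dependent on the past. With probability at least $1-Ce^{-c\kappa d}$,
$$U(X_k)\ge100d\qquad\text{for all }k\le(d/\sigma^2)e^{c\kappa d}.$$

(c) If $\sigma_k=\sigma$ and $T_k=1$, then $\sup_k\|\nu_k-\rho_{t_k}\|\ge1-Ce^{-c\kappa d}$.

On this class of problems, the Metropolis chain at temperature $1$ is therefore asymptotically equivalent to the diffusion when $\sigma^2d\to0$, and is not when $\sigma^2d\to\infty$. For any fixed $\sigma$, however small, the failure lasts exponentially long in $d$. For the heat-bath method, our results leave open the range $d^{-1}\lesssim\sigma^2\lesssim d^{-1/2}$.

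## 3. Proof of Theorems 2.1 and 2.2

We start with a general criterion.

**Lemma 3.1.** Let $P_k$ be Markov kernels, let $p_k$ be probability measures, and put $v_k\psi=P_k(\psi^2)-(P_k\psi)^2$. Suppose that, for all $k$ and all Borel $\psi$ with values in $[0,1]$,

$$|p_{k+1}(\psi)-p_k(P_k\psi)|\le\sqrt{\varepsilon_k\,p_k(v_k\psi)}+\varepsilon_k.\tag{5}$$

Then $\|p_n-p_0P_0\cdots P_{n-1}\|\le4(\sum_{k<n}\varepsilon_k)^{1/2}$.

**Proof.** Put $\mathcal E=\sum_{k<n}\varepsilon_k$. We may assume that $\mathcal E\le1$. Fix a Borel set $A$, and define $\phi_n=1_A$ and $\phi_k=P_k\phi_{k+1}$. Write $\Delta_k(\psi)=p_{k+1}(\psi)-p_k(P_k\psi)$ and $S=\sum_{k<n}p_k(v_k\phi_{k+1})$. Telescoping gives

$$S=p_n(\phi_n^2)-p_0(\phi_0^2)-\sum_{k<n}\Delta_k(\phi_{k+1}^2).$$

Squaring is $2$-Lipschitz on $[0,1]$, so $v_k(\psi^2)\le4v_k\psi$. By (5) and the Cauchy–Schwarz inequality, $S\le1+2\sqrt{\mathcal ES}+\mathcal E$, whence $S\le9$. Telescoping once more,

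$$|p_n(A)-p_0(\phi_0)|\le\sum_{k<n}|\Delta_k(\phi_{k+1})|\le\sqrt{\mathcal ES}+\mathcal E\le4\sqrt{\mathcal E}.\qquad\square$$

We shall verify (5) with $p_k=\rho_{t_k}$ and with $P_k$ the kernels of the chain. Until the end of the section, we assume the following extra regularity.

**(R)** $U$ is smooth, with bounded derivatives of every positive order. The density $\rho_0$ is smooth and positive, and $\partial^\alpha\rho_0/\rho_0$ is bounded for every multi-index $\alpha$.

The property of $\rho_0$ passes to $\rho_t$, locally uniformly in $t$. Indeed, at a constant temperature the Feynman–Kac formula gives

$$\rho_t(x)=E\exp\Big[\log\rho_0(\xi_t)+\int_0^t\Delta U(\xi_r)\,dr\Big],\qquad d\xi=\nabla U(\xi)\,dt+\sqrt{2T}\,dw,\quad\xi_0=x.$$

Since the noise is additive, all $x$-derivatives of the exponent have deterministic bounds. The first moment also stays finite, because the drift is bounded. These facts justify the differentiations and integrations by parts below.

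At the current temperature $T$, write

$$V=U/T,\qquad B=G/T,\qquad\mu=e^{-V},\qquad\rho_t=f\mu,\qquad u=\sqrt f,$$

$$I=\rho_t(|\nabla\log f|^2),\qquad I_2=\rho_t(\|\nabla^2\log f\|_{\rm HS}^2),\qquad R=I_2+B^2I.$$

Both acceptance functions satisfy

$$s(-y)=e^ys(y),\qquad|\log s(y)-\log s(y')|\le|y-y'|,\qquad|s(y)-a|\le|y|.\tag{6}$$

Fix a time and a coordinate $i$, write $\rho=\rho_t$, and let primes denote $\partial_i$. Put $z=\sigma Z$ and $D\psi(x)=\psi(x+ze_i)-\psi(x)$. The update of coordinate $i$ is

$$P^i\psi=\psi+E[s(DV)D\psi],$$

where $E$ averages over $Z$. Let $v^i\psi=P^i(\psi^2)-(P^i\psi)^2$, and define

$$g=(\log f)',\qquad j_i=\mu f',\qquad W_i=|u''|+u'^2/u+B|u'|,$$

$$R_i=\rho(g'^2+B^2g^2),\qquad Q_i=E\int\rho\,s(DV)(D\psi)^2\,dx.$$

Note that $\sum_iR_i\le R$.

**Lemma 3.2.** Let $\sigma B\le1$ and $0\le\psi\le1$. Then:

(a) $\int W_i^2\mu\,dx\le CR_i$;

(b) $\big|\tfrac12a\sigma^2\int\psi j_i'\,dx-\rho(P^i\psi-\psi)\big|\le C\sigma^2\sqrt{R_iQ_i}+C\sigma^4R_i$;

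(c) $Q_i\le C\rho(v^i\psi)+C\sigma^4R_i$.

**Proof.** (a) Since $\rho'=(g-V')\rho$, integration by parts gives

$$\rho(g^4)=\rho(g^3V')-3\rho(g^2g')\le C\sqrt{\rho(g^4)R_i}.$$

Hence $\rho(g^4)\le CR_i$. Now use $u'=ug/2$ and $u''=u(g'/2+g^2/4)$.

(b) Substitute $(x,z)\mapsto(x+ze_i,-z)$ and use the first identity in (6). Averaging the original and the substituted expressions gives

$$\rho(P^i\psi-\psi)=-\tfrac12E\int\mu\,s(DV)\,Df\,D\psi\,dx.$$

Next, put $\bar\psi=\psi+E[D\psi]$. This is a Gaussian average of $\psi$, and $\sigma^2\bar\psi'=E[zD\psi]$. Writing $\psi=\bar\psi-E[D\psi]$ and integrating by parts, we get

$$\sigma^2\int\psi j_i'\,dx=-E\int(zj_i+\sigma^2j_i')D\psi\,dx.$$

The quantity to be estimated is therefore

$$\tfrac12E\int N\,D\psi\,\mu\,dx,\qquad N=s(DV)Df-azf'-a\sigma^2(f''-V'f').\tag{7}$$

Write $Du=zu'+r_z$. Since $Df=2uDu+(Du)^2$,

$$N=2u\big[(s(DV)-a)zu'+s(DV)r_z\big]+s(DV)(Du)^2-2a\sigma^2(uu''+u'^2-V'uu').$$

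By (6), $|s(DV)-a|\le B|z|$, and so

$$|N|\le Cu\big[(z^2+\sigma^2)W_i+|r_z|\big]+2r_z^2.\tag{8}$$

For $|y|\le|z|$, we have $\mu(x)\le e^{|z|/\sigma}\mu(x+ye_i)$. Taylor's formula and (a) then give

$$\int r_z^2\mu\,dx\le z^4e^{|z|/\sigma}\int u''^2\mu\,dx\le Cz^4e^{|z|/\sigma}R_i.\tag{9}$$

Insert (8) into (7). By (9), the term $2r_z^2$ contributes at most $C\sigma^4R_i$. For the other term, apply the Cauchy–Schwarz inequality with $u^2\mu=\rho$ and $1/s(DV)\le2e^{|Z|}$. Its contribution is at most

$$C\sqrt{Q_i}\,\Big(E\Big[e^{|Z|}\int\big((z^2+\sigma^2)^2W_i^2+r_z^2\big)\mu\,dx\Big]\Big)^{1/2}\le C\sigma^2\sqrt{Q_iR_i}.$$

(c) Let $|\zeta|\le\sigma$. If $u(x+\zeta e_i)<u(x)/2$, then either $|\zeta u'|\ge u/4$ or $|r_\zeta|\ge u/4$ at $x$. In all cases, therefore,

$$\rho(x)\le C\rho(x+\zeta e_i)+C\mu(x)\big[\sigma^4W_i(x)^2+r_\zeta(x)^2\big].\tag{10}$$

Insert (10) into $Q_i$, and average over $\zeta$ uniformly between $0$ and $\sigma\,\mathrm{sgn}\,z$. By (a) and (9), the last term contributes at most $C\sigma^4R_i$.

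In the first term, change variables to $y=x+\zeta e_i$, $z_1=-\zeta$, $z_2=z-\zeta$. The Jacobian has absolute value one. Let $\varphi$ be the $N(0,\sigma^2)$ density, and let

$$p(y,z)=\varphi(z)\,s(V(y+ze_i)-V(y))$$

be the density of accepted increments from $y$. We have $|z_1|\le\sigma$, $|z_2|\le\max(|z|,\sigma)$, and $|V(y)-V(x)|\le1$. By (6), $p(y,z_1)\ge c/\sigma$ and $p(y,z_2)\ge c\,p(x,z)$. The first term is thus at most

$$C\int\rho(y)\iint p(y,z_1)p(y,z_2)\big[\psi(y+z_1e_i)-\psi(y+z_2e_i)\big]^2dz_1\,dz_2\,dy.$$

The inner double integral is at most $2v^i\psi(y)$. $\square$

**Lemma 3.3.** If $\sigma_kG\le T_k$, then (5) holds with $p_k=\rho_{t_k}$ and

$$\varepsilon_k=C\sigma_k^2T_k\int_{t_k}^{t_{k+1}}R\,dt.$$

**Proof.** Drop the index from $\sigma_k,T_k,P_k$. Put

$$h=t_{k+1}-t_k,\qquad v=v_k\psi,\qquad\chi=P\psi-\psi,\qquad\ell(t)=\sigma^4R(t)/d.$$

Let $\bar\ell$ be the mean of $\ell$ over $[t_k,t_{k+1}]$. By (1), $\bar\ell=(2\sigma^2T/a)\int_{t_k}^{t_{k+1}}R\,dt$.

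We have $P=d^{-1}\sum_iP^i$, so $d^{-1}\sum_iv^i\psi\le v$. The forward equation of (2) is $\partial_t\rho=T\sum_i\partial_ij_i$, and $hT=a\sigma^2/2d$. Averaging Lemma 3.2(b) and (c) over $i$ gives

$$\Big|h\frac d{dt}\rho_t(\psi)-\rho_t(\chi)\Big|\le C\sqrt{\ell(t)\rho_t(v)}+C\ell(t),\tag{11}$$

$$\rho_t(\chi^2)\le d^{-1}\sum_iQ_i\le C\rho_t(v)+C\ell(t).\tag{12}$$

The forward equation also gives $|\partial_tu|\le T\sum_iW_i$. By Lemma 3.2(a),

$$\int(u_t-u_{t_k})^2\mu\,dx\le ChT^2d\int_{t_k}^{t_{k+1}}R\,dt\le C\bar\ell.$$

Since $v\le1$ and $|\chi|\le1$, it follows that

$$\rho_t(v)\le2\rho_{t_k}(v)+C\bar\ell,\qquad|\rho_t(\chi)-\rho_{t_k}(\chi)|\le C\sqrt{\bar\ell\,\rho_t(\chi^2)}+C\bar\ell.\tag{13}$$

Finally, $\rho_{t_{k+1}}(\psi)-\rho_{t_k}(P\psi)$ is the mean over $[t_k,t_{k+1}]$ of $h\frac d{dt}\rho_t(\psi)-\rho_{t_k}(\chi)$. By (11)–(13) and Jensen's inequality, its absolute value is at most $C\sqrt{\bar\ell\,\rho_{t_k}(v)}+C\bar\ell$. $\square$

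The next lemma bounds the total dissipation. All time integrals extend over $[0,\sup_kt_k)$.

**Lemma 3.4.** (a) In the setting of Theorem 2.1,

$$\int TI\,dt\le H(\rho_0|\pi_T),\qquad\int TI_2\,dt\le\tfrac12I(\rho_0|\pi_T)+(L/T)H(\rho_0|\pi_T).$$

(b) In the setting of Theorem 2.2,

$$\int T^2I\,dt\le F,\qquad\int T^3I_2\,dt\le G^2d+T_0^2J(\rho_0)+LdT_0+LF.$$

**Proof.** While $T$ is constant, the entropy and Bakry–Émery identities (Ref. 11) read

$$\frac d{dt}H(\rho_t|\pi_T)=-TI,\qquad\frac{dI}{dt}=-2TI_2-2\rho_t\big(\nabla\log f\cdot\nabla^2U\,\nabla\log f\big)\le-2TI_2+2LI.\tag{14}$$

Integrating them proves (a).

For (b), put $\theta=(1/T-1/2T_0)^{-1}\ge T$, and consider

$$\Phi=\rho_t(U)+\theta H(\rho_t|\pi_{2T_0})\ge0.\tag{15}$$

Initially, $\Phi=F$. While $T$ is constant, $\Phi$ differs from $\theta H(\rho_t|\pi_T)$ by a constant, so $d\Phi/dt=-\theta TI\le-T^2I$. When $T$ is lowered, $\theta$ decreases, so $\Phi$ does not increase. This proves the first bound.

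For the second, integration by parts gives

$$T^2I=\rho_t(|\nabla U|^2)-2T\rho_t(\Delta U)+T^2J(\rho_t).$$

At $t_{k+1}$, this quantity increases by at most $2Ld(T_k-T_{k+1})$, and these increases sum to at most $2LdT_0$. Its initial value is at most $2G^2d+2T_0^2J(\rho_0)$. Multiply the inequality in (14) by $T^2$, integrate, and use the first bound. $\square$

**Proof of Theorems 2.1 and 2.2.** In Theorem 2.2, we may assume that $\epsilon K\le1$. Then $\sigma_k^2G^2/T_k^2\le\epsilon T_0G^2\le1$. Thus, under (R), Lemmas 3.1 and 3.3 give in both theorems

$$\sup_n\|\nu_n-\rho_{t_n}\|^2\le C\sum_k\sigma_k^2\int_{t_k}^{t_{k+1}}\big(TI_2+G^2I/T\big)\,dt.\tag{16}$$

Lemma 3.4(a) now gives (3). If $\sigma_k^2\le\epsilon T_k^3$, the right side of (16) is at most

$$C\epsilon\int\big(T_0T^3I_2+G^2T^2I\big)\,dt,$$

and Lemma 3.4(b) gives (4).

To remove (R), convolve $U$ and $\rho_0$ with the probability density proportional to $\prod_i\operatorname{sech}(x_i/\eta)$. The resulting pair satisfies (R) with the same $G$ and $L$. The new energy is nonnegative, which is all that was used of $\inf U=0$. As $\eta\to0$, the energies and their gradients converge uniformly, and the densities and their gradients converge in $L^1$. For each fixed $k$, both laws therefore converge in total variation; for the diffusion, this follows from Girsanov's theorem.

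Convolution does not increase $J(\rho_0)$ or $\int\rho_0\log\rho_0$. The remaining terms in $H$, $I$, and $F$ converge. Hence, (3) and (4) pass to the limit. $\square$

## 4. Proof of Theorem 2.3

Let $P_{n,k}(x,\cdot)$ and $\tilde P_{n,k}(x,\cdot)$ be the laws of $X_k$ and $Y(t_k)$ when started from $x$ at step $n$. Put $\epsilon_k=\sigma_k^2/T_k^3$. In this section, constants may depend on $U$, $d$, and $T_0$.

**Lemma 4.1.** Under the assumptions of Theorem 2.3, for every $M$,

$$\lim_{n\to\infty}\ \sup_{U(x)\le M}\ \limsup_{k\to\infty}\|P_{n,k}(x,\cdot)-\tilde P_{n,k}(x,\cdot)\|=0.$$

**Proof.** Fix an integer $N$, and put

$$m=n+N,\qquad v=\frac ad\sum_{n\le k<m}\sigma_k^2.$$

The sequence $\sigma_k$ is nonincreasing, and $v\ge aN\sigma_n^2/2d$ for large $n$. Let $\gamma$ be the Gaussian density with mean $x$ and covariance $v$ times the identity. We first compare both laws at step $m$ with $\gamma$.

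Without its drift, the diffusion would have law $\gamma$ at time $t_m$. By the Girsanov and Pinsker inequalities,

$$\|\tilde P_{n,m}(x,\cdot)-\gamma\|^2\le C\sum_{n\le k<m}\sigma_k^2/T_k^2\le CN\epsilon_n.$$

By (6), the chain can be coupled over these $N$ steps with the walk that accepts every candidate with probability $a$. The coupling fails with probability at most $CN\sqrt{\epsilon_n}$. Given its coordinate choices and acceptances, this walk is Gaussian with mean $x$ and diagonal covariance $(v_1,\dots,v_d)$. Here $Ev_i=v$ and $\operatorname{Var}v_i\le\sigma_n^2v$. Its distance from $\gamma$ is thus at most

$$C\sum_iE|v_i/v-1|\le C/\sqrt N.$$

Now apply Theorem 2.2 from step $m$, with initial density $\gamma$ and $\epsilon=\epsilon_n$. For large $n$,

$$\epsilon_nT_m^3J(\gamma)\le\sigma_n^2d/v\le C/N,\qquad F\le C\Big[1+M+T_n\log^+\frac1{\epsilon_nT_n^3}\Big].$$

In particular, $\epsilon_nF\to0$. The upper limit in $n$ of the expression in the lemma is therefore at most $C/\sqrt N$, and $N$ is arbitrary. $\square$

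**Lemma 4.2.** From every initial step and state, the sequences $U(X_k)$ and $U(Y(t_k))$ are tight.

**Proof.** First, let the initial law have a bounded density with compact support. The functional (15) is then finite. It is nonincreasing for either process, because step $k$ preserves $\pi_{T_k}$ and hence does not increase $H(\cdot|\pi_{T_k})$. The mean energy is therefore bounded. Approximation in total variation gives tightness for every absolutely continuous initial law.

Started from a point, the diffusion has a density after one step. The law of the chain is absolutely continuous on the event that every coordinate has moved. By (6), the acceptance probability tends to $a$ uniformly in the state, so the probability of this event tends to one. Tightness follows in both cases. $\square$

**Proof of Theorem 2.3.** Suppose that the diffusion settles in $A$, and start the chain anywhere. Condition on $X_n$ and apply the reverse Fatou inequality to get

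$$\limsup_kP\{X_k\notin A\}\le P\{U(X_n)>M\}+\sup_{U(x)\le M}\limsup_k\|P_{n,k}(x,\cdot)-\tilde P_{n,k}(x,\cdot)\|.$$

Let $n\to\infty$ and then $M\to\infty$, using Lemmas 4.1 and 4.2. The converse follows by exchanging the two processes. $\square$

**Proof of Corollary 2.1.** The recursion gives $v_k\asymp k/\log^4k$. Hence $T_k\sim b/\log k$, and Theorem 2.3 applies. Since $U$ is Lipschitz and $e^{-U/2T_0}$ is integrable, $U(x)\to\infty$ as $|x|\to\infty$.

Theorem 1 of Ref. 4 states the following. Let $U$ be smooth, tend to infinity, and have minimum zero. Let $e^{-\alpha U}$ be integrable for some $\alpha>0$, and let $b>c_*$. Then the solution of

$$dx(v)=-\frac{\log v}{2b}\nabla U(x(v))\,dv+dw(v),$$

started from any state at any time $v>1$, satisfies $U(x(v))\to0$ in probability.

In the clock $v=v_0+\int2T\,dt$, Eq. (2) is this equation with $\log v$ replaced by $\log v_k$ on $[v_k,v_{k+1})$. The two drifts differ by $O(1/v)$ uniformly in the state, and this is square integrable at infinity. By Girsanov's theorem, the path laws are equivalent. So (2) settles in every set $\{U<\eta\}$, and by Theorem 2.3 the chain does too. $\square$

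## 5. Proof of Theorem 2.4

The diffusion descends a slope of $2$ exactly twice as fast as a slope of $1$. The chain falls short of this ratio at every temperature, and it can make the deficit small only by moving slowly. We construct an energy which opens a route to the minimum only if the ratio is met before a clock runs out.

Split the coordinates into four blocks of size $n=d/4$. Let $m_1$ and $m_2$ be the averages of $x_i$ over the first and second blocks. Let $q$ and $z$ be the averages of $\cos x_i$ over the third and fourth blocks. Put $y=2m_1-m_2$. Thus, $y$ measures the deficit, $q$ is the clock, and $z$ records success.

Fix a small absolute constant $\eta$ and then a small absolute constant $c_0$. Set

$$\delta=c_0\sqrt\kappa,\qquad\delta_1=10^{-6}\delta.$$

Choose the following fixed functions, all with Lipschitz derivatives.

- The function $\omega$ has period $10$ and values in $[0,5]$. It has slope $-1$ on $[-1,3]$, is nonincreasing on $[3,4]$, and vanishes on $[4,6]$.
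- The cutoffs $\chi_1,\chi_2,\chi_3$ have values in $[0,1]$. They equal $1$ on $[0.9,1.1]$, $[-1,1]$, and $[e^{-2},\infty)$, respectively. They vanish outside $[0.8,1.2]$, $[-2,2]$, and $[e^{-3},\infty)$, respectively.
- The function $\xi$ has values in $[0,4]$ and satisfies $-1\le\xi'\le0$. It has slope $-1$ on $[-1,1]$ and vanishes on $[2,\infty)$.

Let $\chi=\chi_1(m_1)\chi_2(y/\delta)\chi_3(q)$, extended with period $10$ in each of $m_1$ and $m_2$. Define

$$\Psi(z)=1000\int_z^1\min\{1,8(r-\delta_1)^+\}\,dr,$$

$$U=n\big[\omega(m_1)+2\omega(m_2)+\Psi(z)+\delta^2\chi\,\xi(z/\delta)\big].\tag{17}$$

Then $\min U=0$, and

$$z\le\delta_1\ \Rightarrow\ U\ge100d,\qquad z\ge0.995\ \Rightarrow\ U\le5d.\tag{18}$$

As a function of $(m_1,m_2,q,z)$, the bracket in (17) has a bounded Lipschitz gradient, with absolute constants. Each of the four averages has partial derivatives bounded by $1/n$ and a diagonal Hessian bounded by $1/n$. Hence, (A) holds with $G,L\le C$.

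The energy is periodic under the following lattice $\Lambda$. In each of the first two blocks, take the integer vectors whose sum is divisible by $10n$. In each of the last two, take $(2\pi\mathbb Z)^n$. Initially, let the coordinates be independent, standard normal in the first three blocks and uniform on $[0,2\pi]$ in the fourth.

The volume of $\mathbb R^d/\Lambda$ and the projected initial density are both at most $C^d$. Also $U\le Cd$, and $J(\rho_0)\le d$ because projection does not increase Fisher information. Thus, $K\le Cd$ for $T_0=1$. Below, we work with the processes lifted to $\mathbb R^d$. We call an event *likely* if its probability is at least $1-Ce^{-c\kappa d}$.

Let $S$ be the average of $\sin^2x_i$ over the fourth block. It is likely that the initial values of $m_1,m_2,q,z,S$ lie within $\eta\delta$ of $0,0,e^{-1/2},0,1/2$, respectively. We assume this from now on.

**Lemma 5.1.** For the diffusion at temperature $1$, it is likely that $\chi=1$ throughout $[0.95,1.05]$ and that $z$ reaches $0.995$ by time $C\log(2/\kappa)$.

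**Proof.** Put $h=-\Psi'(z)-\delta\chi\xi'(z/\delta)$, so that $0\le h\le1001$. Itô's formula gives

$$dz=(hS-z)\,dt+dM_z,\qquad dS\ge(2-2006S)\,dt+dM_S,\qquad dq=(-q+O(\delta^2))\,dt+dM_q.$$

While $|y|\le\delta$ and $m_1,m_2\in[-1,3]$, we also have

$$dm_j=(j+O(\delta^2))\,dt+dM_j,\qquad j=1,2.$$

Each martingale has quadratic variation at most $C/n$ per unit time. By the exponential martingale inequality, it is likely that all five stay within $\eta\delta$ of zero on $[0,2]$. A union bound over $O(\log d)$ unit intervals shows that it is also likely that $S\ge1/1004$ up to time $C\log(2/\kappa)$.

On these events, for $t\le1.1$,

$$m_j(t)=jt+O(\eta\delta+\delta^2),\qquad|y(t)|<\delta,\qquad q(t)\ge e^{-2},\qquad z(t)\ge-C\eta\delta.$$

So $\chi=1$ on $[0.95,1.05]$. During that interval, the drift of $z$ is at least $\delta/2000$ as long as $|z|\le4\delta_1$. Hence $z$ reaches $4\delta_1$ at a stopping time $\tau\le1.05$.

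For $2\delta_1\le z\le1/4$, we have $h\ge4000z$, so the drift of $z$ is at least $2z$. Until $z$ leaves this range,

$$e^{-2(t-\tau)}z(t)\ge4\delta_1+\int_\tau^te^{-2(r-\tau)}\,dM_z(r).$$

The integral has total quadratic variation at most $C/n$, so it is likely to remain above $-\delta_1$. Then $z$ reaches $1/4$ within time $C\log(1/\delta)$. On $[1/8,0.995]$, the drift of $z$ is at least $10^{-3}$. It is therefore likely that $z$ reaches $0.995$ within a further constant time. $\square$

**Lemma 5.2.** For the chain with any temperature schedule, it is likely that $\chi(X_k)=0$ and $z(X_k)\le\delta_1$ for all $k\le k_*=(d/\sigma^2)e^{c\kappa d}$.

**Proof.** Introduce a reference chain with energy $n[\omega(m_1)+2\omega(m_2)+\Psi(0)]$, which also rejects every candidate with $|Z|>Z_*=\eta\delta n/\sigma$. Drive it with the same random variables and the same rule for choosing temperatures.

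We have $Z_*^2\ge c\kappa d^2\ge1$ and $k_*\le d^2e^{c\kappa d}$. It is therefore likely that $|Z|\le Z_*$ at every step up to $k_*$. On this event, each candidate changes each average by at most $\eta\delta$. The two chains then agree as long as all states and candidates of the reference chain satisfy $\chi=0$ and $z\le\delta_1$. It suffices to show that this is likely.

In the reference chain, candidates in the last two blocks with $|Z|\le Z_*$ are accepted with probability $a$, whatever the temperature. The conditional means of $q$ and $z$ are thus multiplied at each step by $1-\lambda$, where

$$\lambda=(a/d)\,E[1-\cos\sigma Z;\ |Z|\le Z_*]\asymp\sigma^2/d.$$

Put $k_0=\lceil5/\lambda\rceil$. Then $k_0\asymp d/\sigma^2$, with constants independent of $\eta$ and $c_0$.

The martingale increments of $m_1,m_2,q,z$ are conditionally sub-Gaussian with variance parameter $C\sigma^2/n^2$. In a window of $k_0$ steps, their partial sums exceed $\eta\delta$ in absolute value with probability at most $Ce^{-c\eta^2\delta^2n}$. If the constant in the exponent of $k_*$ is small enough, it is likely that this happens in none of the consecutive windows covering $[0,k_*]$. Summation by parts then gives

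$$z_k=O(\eta\delta),\qquad q_k=(1-\lambda)^kq_0+O(\eta\delta),\qquad k\le k_*.$$

Thus, all states and candidates satisfy $z\le\delta_1$. From step $k_0$ on, they also satisfy $q<e^{-3}$, and hence $\chi=0$.

It remains to treat $k\le k_0$. Here $m_j=A_j(k)+O(\eta\delta)$, where $A_j(k)$ is the sum of the first $k$ conditional mean increments of $m_j$. Since $\omega$ is nonincreasing on $[-1,6]$, these increments are nonnegative while $m_j\in[-1/2,11/2]$. They vanish while $m_j\in[9/2,11/2]$. By induction, $A_j$ is nondecreasing and stays in $[0,5]$.

Suppose that $\chi\ne0$ at the state or candidate of some step $k\le k_0$. Then

$$0.7\le A_1(k)\le1.3,\qquad A_2(k)\le2.6,\qquad2A_1(k)-A_2(k)\le3\delta.\tag{19}$$

By monotonicity, all earlier steps took place well inside the region where $\omega$ has slope $-1$. Consequently,

$$A_j(k)=\frac\sigma d\sum_{l<k}\beta(j\sigma/T_l),\qquad\beta(\gamma)=E[Z\,\phi(\gamma Z);\ 0<Z\le Z_*],$$

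where $\phi(r)=s(-r)-s(r)$.

For the Metropolis method, $\phi(r)=1-e^{-r}$, and

$$2\phi(r)-\phi(2r)=\phi(r)^2.$$

For the heat-bath method, $\phi(r)=\tanh(r/2)$, and

$$2\phi(r)-\phi(2r)=2\phi(r)^3/(1+\phi(r)^2)\ge\phi(r)^3.$$

Put $p=2$ in the first case and $p=3$ in the second. Since $E[Z;Z>0]\le1$, Jensen's inequality gives $2\beta(\gamma)-\beta(2\gamma)\ge\beta(\gamma)^p$ for every $\gamma\ge0$. A second application of Jensen's inequality gives

$$2A_1(k)-A_2(k)\ge\frac\sigma d\sum_{l<k}\beta(\sigma/T_l)^p\ge A_1(k)^p\Big(\frac d{\sigma k_0}\Big)^{p-1}\ge c\,\sigma^{p-1}=c\sqrt\kappa.$$

The last constant does not depend on $c_0$. For small $c_0$, this contradicts (19). $\square$

**Proof of Theorem 2.4.** Parts (a) and (b) follow from (18) and Lemmas 5.1 and 5.2. For (c), choose $k$ with $t_k\in[0.95,1.05]$. This is possible by (1), and $k\le k_*$ because $\kappa d\ge C$. By the two lemmas, it is likely that $\chi(Y(t_k))=1$ and that $\chi(X_k)=0$. $\square$

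## References

1. GELFAND, S. B., and MITTER, S. K., *Weak Convergence of Markov Chain Sampling Methods and Annealing Algorithms to Diffusions*, Journal of Optimization Theory and Applications, Vol. 68, pp. 483–498, 1991.
2. CHIANG, T. S., HWANG, C. R., and SHEU, S. J., *Diffusion for Global Optimization in $\mathbb R^n$*, SIAM Journal on Control and Optimization, Vol. 25, pp. 737–752, 1987.
3. HOLLEY, R. A., KUSUOKA, S., and STROOCK, D. W., *Asymptotics of the Spectral Gap with Applications to the Theory of Simulated Annealing*, Journal of Functional Analysis, Vol. 83, pp. 333–347, 1989.
4. FOURNIER, N., and TARDIF, C., *On the Simulated Annealing in $\mathbb R^d$*, arXiv:2003.06360, 2020.
5. GELFAND, S. B., and MITTER, S. K., *Metropolis-Type Annealing Algorithms for Global Optimization in $\mathbb R^d$*, SIAM Journal on Control and Optimization, Vol. 31, pp. 111–131, 1993.
6. TANG, W., and ZHOU, X. Y., *Simulated Annealing from Continuum to Discretization: A Convergence Analysis via the Eyring–Kramers Law*, arXiv:2102.02339, 2021.
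7. BOU-RABEE, N., and VANDEN-EIJNDEN, E., *Pathwise Accuracy and Ergodicity of Metropolized Integrators for SDEs*, Communications on Pure and Applied Mathematics, Vol. 63, pp. 655–696, 2010.
8. FATHI, M., and STOLTZ, G., *Improving Dynamical Properties of Metropolized Discretizations of Overdamped Langevin Dynamics*, arXiv:1505.04905, 2015.
9. SCHUH, K., and SOUTTAR, I., *Conditions for Uniform in Time Convergence: Applications to Averaging, Numerical Discretisations and Mean-Field Systems*, arXiv:2412.05239, 2024.
10. GUO, M. Z., PAPANICOLAOU, G. C., and VARADHAN, S. R. S., *Nonlinear Diffusion Limit for a System with Nearest Neighbor Interactions*, Communications in Mathematical Physics, Vol. 118, pp. 31–59, 1988.
11. BAKRY, D., GENTIL, I., and LEDOUX, M., *Analysis and Geometry of Markov Diffusion Operators*, Springer, Cham, Switzerland, 2014.
12. McKEAN, H. P., *Speed of Approach to Equilibrium for Kac's Caricature of a Maxwellian Gas*, Archive for Rational Mechanics and Analysis, Vol. 21, pp. 343–367, 1966.
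13. HERMON, J., and PERES, Y., *On Sensitivity of Mixing Times and Cutoff*, arXiv:1610.04357, 2016.
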